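# Identifiability of individual costs from cluster estimates over curved analytic constraint sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hierarchical algorithm of Guo, Wen, Mao, Li, and Song (2017), the agents of a cluster project their gradient steps onto a common constraint set, and only an average leaves the cluster. We ask whether this average hides the individual costs. Let the constraint set be a convex body in $\mathbb R^d$, $d\ge2$, with real-analytic, positively curved boundary, and let the costs be real analytic and strongly convex. We prove that the response of a cluster on any open set of inputs and stepsizes determines the minimizer of each agent whose projection is active there. It determines that agent's entire cost, up to a constant, if the minimizer is not shared within the cluster and the constraint set is not a ball centred at it. Among quadratic costs, shared minimizers are allowed. If the cluster belongs to a known compact analytic family with $r$ parameters, and inputs and stepsizes carry arbitrarily small random perturbations with a density, then almost surely $r+1$ exact messages at which the projection is active suffice. The proof continues the nearest-point map analytically into the farthest-point map.

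**Keywords:** Distributed optimization; Projected gradient; Privacy; Identifiability; Virtual agent

## 1. Introduction

Privacy is one of the usual reasons for solving an optimization problem in a distributed way, since a local cost may encode the measurements of a sensor or the preferences of a consumer. The multi-cluster algorithm of Guo et al. (2017) looks well suited to this purpose. The agents of a cluster take projected gradient steps and average them by finite-time consensus. Their leader adjusts the average, which amounts to adding virtual agents, and passes it to another cluster. No individual step is sent outside. Two groups of earlier results bear on what such messages disclose.

The first group treats observers who see the states of individual agents. Yan, Sundaram, Vishwanathan, and Qi (2013) relate the reconstruction of subgradients to the network topology. Farokhi, Shames, Rabbat, and Johansson (2016) study when a quadratic objective can be recovered from gradient iterates. Lou, Yu, and Wang (2015) show that a synchronous subgradient method leaks subgradients, and use projection and asynchrony as protection.

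The second group treats observers who see only a sum, as in federated learning. Lam et al. (2021) separate the summands by exploiting changes in the set of participants. Pasquini, Francati, and Ateniese (2022) send different inputs to different participants. Marchand et al. (2023) use the structure of a fully connected neural network layer.

None of these openings is present in a cluster whose members are fixed, start from the same point, and have general convex costs. Without constraints, its output depends only on the sum of the gradients. With constraints, the projection acts before the average. We know of no earlier work that determines what an average of projections onto a general curved set reveals about its summands.

Our contributions concern analytic strongly convex costs and analytic, positively curved constraint sets in dimension at least two. Theorem 1 shows that agents whose projection is active are disclosed one by one, under the two provisos in the abstract, while the others are disclosed only through their sum. No parametric model is needed, and the number of agents need not be known. Theorem 2 shows that, for a parametric family, finitely many messages of one randomly perturbed run suffice, whatever the route and the other clusters. Corollary 1 gives conditions under which a convergent run discloses a whole cluster. These are uniqueness results; we do not give an efficient reconstruction algorithm.

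Separating summands by analytic continuation is a familiar idea in the identification of neural networks (Fefferman, 1994). Here the projection has no explicit formula, and we use no knowledge of its complex singularities. Instead we send the stepsize to infinity and move the input through the minimizer of one agent. This turns that agent's nearest point into its farthest point and leaves the terms with other minimizers unchanged. The count of messages adapts the dimension argument of Sontag (2002); see also Alberti, Poletti, Sanna, and Santacesaria (2026).

## 2. Problem formulation

There are $m$ clusters, the $i$th having $n_i\ge1$ agents. Together they solve

$$\min_{x\in X}\ F(x)=\sum_{i=1}^m\sum_{j=1}^{n_i}f_i^j(x).\tag{1}$$

Throughout, "analytic" means real analytic, and $P_X$ is the Euclidean projection onto $X$.

**Assumption 1.** The set $X\subset\mathbb R^d$, $d\ge2$, is compact and convex with nonempty interior. Its boundary is an analytic hypersurface with positive principal curvatures.

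**Assumption 2.** Every cost is analytic and strongly convex on $\mathbb R^d$.

Assumption 1 covers ellipsoids and, more generally, sublevel sets with nonempty interior of analytic strongly convex functions. The *minimizer of an agent* is the unconstrained minimizer of its cost.

Fix one cluster, with costs $f_1,\dots,f_n$ and gradients $g_j=\nabla f_j$. Let $N\ge\max_i n_i$ be the common cluster size after virtual agents with zero cost are added. We model a visit of the algorithm as follows. On receiving $x\in X$ with stepsize $\alpha>0$, the cluster returns the average over its real and virtual agents,

$$\Phi(x,\alpha)=x+\frac1N\sum_{j=1}^n\big(P_X[x-\alpha g_j(x)]-x\big).\tag{2}$$

Agent $j$ is *clipped* at $(x,\alpha)$ if $x-\alpha g_j(x)\notin X$.

An observer knows $X$ and $N$ and sees inputs, stepsizes and outputs. It sees nothing inside the cluster and does not know $n$. When $m=2$, the other leader is such an observer. Our objective is to find which of the gradients $g_j$ these data determine.

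**Remark 1.** The map (2) is unchanged by relabelling the agents or adding constants to their costs. Identification is always understood up to these changes.

## 3. Identifiability of the local costs

We first extend the projection to infinite and negative stepsizes, and then use the extension to compare two clusters. We repeatedly use the identity theorem: an analytic function on a connected domain that vanishes on a nonempty open subset vanishes everywhere.

### 3.1. Preliminaries

#### 3.1.1. Projection

Let $u(p)$ be the outer unit normal at $p\in\partial X$. The map $(p,t)\mapsto p+tu(p)$ is an analytic diffeomorphism from $\partial X\times(0,\infty)$ onto $\mathbb R^d\setminus X$. Hence $P_X$ is an analytic open map from $\mathbb R^d\setminus X$ onto $\partial X$.

For $w\ne0$, let $s(w)$ be the unique maximizer of $\langle w,\cdot\rangle$ on $X$. By positive curvature, $u$ is an analytic diffeomorphism onto the unit sphere, and $s(w)=u^{-1}(w/\|w\|)$. Thus $s$ is analytic, and $\|Ds(w)\|\le\kappa/\|w\|$ for some $\kappa>0$. Put

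$$R=\kappa+\max_{p\in X}\|p\|,\qquad \mathcal D=\{(w,\beta)\in\mathbb R^d\times\mathbb R:\ \|w\|>R|\beta|\}.$$

The open set $\mathcal D$ is invariant under multiplication by nonzero real numbers.

**Lemma 1.** For $(w,\beta)\in\mathcal D$, the function $p\mapsto\langle w,p\rangle-\frac\beta2\|p\|^2$ has a unique maximizer $\Pi(w,\beta)$ on $X$. The map $\Pi$ is analytic, and $\Pi(\lambda\zeta)=\Pi(\zeta)$ for $\lambda>0$ and $\zeta\in\mathcal D$.

**Proof.** On $X$ we have $\|w-\beta p\|>\kappa|\beta|$. In particular $w-\beta p\neq0$, so first-order optimality gives $p=s(w-\beta p)$ at every maximizer. The right side maps $X$ into itself, and its derivative in $p$ has norm less than one on this compact convex set. It therefore has exactly one fixed point. The implicit function theorem gives analyticity, and the scaling property is immediate. ∎

For $\|z\|>R$, we have $\Pi(z,1)=P_X[z]$, while $Q(z)=\Pi(-z,-1)$ is the point of $X$ farthest from $z$. Define

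$$\Omega(\zeta)=\Pi(\zeta)-\Pi(-\zeta),$$

$$\omega(z)=\Omega(z,1)=P_X[z]-Q(z),\qquad \omega_0(w)=\Omega(w,0)=s(w)-s(-w).$$

These maps are analytic and bounded, and $\Omega$ is odd. Since $X$ has interior points, $\omega$ and $\omega_0$ never vanish.

Adding the optimality inequalities for $Q(z)$ and $Q(z')$ gives $\langle Q(z)-Q(z'),z-z'\rangle\le0$. Together with firm nonexpansiveness of $P_X$, this yields

$$\langle\omega(z)-\omega(z'),z-z'\rangle\ge\|P_X[z]-P_X[z']\|^2.\tag{3}$$

By the definition of $s$, for nonzero $v,w$ we also have

$$\langle v,\omega_0(w)\rangle\le\langle v,\omega_0(v)\rangle.\tag{4}$$

Equality in (4) forces $s(w)=s(v)$, so that $w$ is a positive multiple of $v$.

#### 3.1.2. Separation of terms

The next lemma plays the part of changing the sign of a square root in an algebraic identity.

**Lemma 2.** Let $V$ be an open box whose first coordinate $\tau$ takes both signs. Let $\zeta_j:V\to\mathcal D$ and $\psi:V\to\mathbb R^d$ be analytic, and let $c_j$ be finitely many real numbers. If $\sum_jc_j\Pi(\tau\zeta_j)=\psi$ wherever $\tau\ne0$, then $\sum_jc_j\Omega(\zeta_j)=0$ on $V$.

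**Proof.** For $\tau>0$ the hypothesis reads $\sum_jc_j\Pi(\zeta_j)=\psi$. For $\tau<0$ it reads $\sum_jc_j\Pi(-\zeta_j)=\psi$. Both identities extend to $V$, and we subtract them. ∎

Let $f$ satisfy Assumption 2, with gradient $g$ and minimizer $a$, and put

$$Y_a=\{x:\|x-a\|>R+\|a\|\}.$$

Since $\langle x-a,g(x)\rangle\ge0$, we have $\|x+tg(x)-a\|\ge\|x-a\|$ for $t\ge0$. Hence

$$\|x+tg(x)\|>R\qquad(x\in Y_a,\ t\ge0).\tag{5}$$

**Lemma 3.** Suppose that $X$ is not a ball centred at $a$. Then, for all $x$ in a dense subset of $Y_a$, the functions $t\mapsto\omega(x+\lambda tg(x))$ on $[0,\infty)$, indexed by $\lambda>0$, are linearly independent.

**Proof.** Write $\varphi_x(t)=\omega(x+tg(x))$. Suppose that $\varphi_x$ is constant for every $x$ in a nonempty open set $O\subset Y_a$. By (3), $P_X[x+tg(x)]=P_X[x]$. Thus $g(x)$ is parallel to the normal line $\ell$ through $x$ and $P_X[x]$.

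Points of $\ell$ near $x$ belong to $O$ and have the same projection. So $g$ is parallel to $\ell$ on a segment of $\ell$, and by analyticity on all of $\ell$. At the minimizer of $f$ on $\ell$, the gradient is also orthogonal to $\ell$, so it vanishes. Hence $a\in\ell$.

It follows that $p-a$ is normal to $\partial X$ for all $p$ in the relatively open set $P_X[O]$. The analytic function $\|p-a\|^2$ is then locally constant there, and so constant on the connected manifold $\partial X$. This makes $X$ a ball centred at $a$, a contradiction.

Therefore $\varphi_x$ is nonconstant for a dense set of $x$. For such $x$ it is bounded and analytic on $[0,\infty)$, so it is not a polynomial, and infinitely many of its Taylor coefficients at $0$ are nonzero. A finite relation $\sum_ic_i\varphi_x(\lambda_it)=0$ with distinct $\lambda_i>0$ then gives $\sum_ic_i\lambda_i^l=0$ for infinitely many $l$. The coefficient of the largest $\lambda_i$ must vanish, and by induction all coefficients do. ∎

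### 3.2. Information contained in the cluster map

Given two clusters, call a nonempty open subset of $\mathbb R^{d+1}$ contained in $X\times(0,\infty)$ *pure* if each of their agents is clipped either everywhere or nowhere on it. Being clipped is an open condition. By treating the agents one at a time, we see that every nonempty open set in $X\times(0,\infty)$ contains a pure one.

**Theorem 1.** Let Assumptions 1 and 2 hold. Suppose that two clusters, possibly of different sizes, have the same map (2) on a pure set $U$. With clipping understood on $U$, the following hold.

1. The gradients of the unclipped agents have the same sum in both clusters.
2. For every $a\in\mathbb R^d$, both clusters have the same number of clipped agents with minimizer $a$.
3. Suppose that $X$ is not a ball centred at $a$. Then the clipped agents with minimizer $a$ have the same gradients in both clusters, with multiplicities, in each of these cases:
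   - (a) those in the first cluster all have the same gradient, for instance because there is only one;
   - (b) those in both clusters have quadratic costs.

Conversely, two clusters have the same map on a pure set if their clipped agents have the same gradients, with multiplicities, and conclusion 1 holds.

**Proof.** Let $J$ index the clipped agents of both clusters, with $c_j=1$ for the first and $c_j=-1$ for the second. Put $c=\sum_{j\in J}c_j$. Let $b$ be the sum of the unclipped gradients of the first cluster minus that of the second. Equality of the maps means that

$$\sum_{j\in J}c_jP_X[x-\alpha g_j(x)]=cx+\alpha b(x)\quad\text{on }U.\tag{6}$$

This proves the converse. The direct statements take five steps.

*Step 1: continuation to infinite stepsize.* Choose an open ball $B$ and an interval with $B\times(\alpha_1,\alpha_2)\subset U$. Since $B\subset X$ and $X$ is convex, every agent in $J$ is clipped on $B\times(\alpha_1,\infty)$. Both sides of (6) are analytic there, so the identity (6) extends to this set. Its left side is bounded. Hence $b=0$ on $B$, and so everywhere. This proves conclusion 1.

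Let $Z$ be the finite set of minimizers of the agents in $J$. The open set

$$W=\{(x,\beta):(\beta x-g_j(x),\beta)\in\mathcal D\text{ for all }j\in J\}$$

meets $\{\beta=0\}$ in $(\mathbb R^d\setminus Z)\times\{0\}$, which is connected because $d\ge2$. Let $W_0$ be the component of $W$ containing this set.

A clipped agent has nonzero gradient, so $B\cap Z=\emptyset$. Near a point of $B\times\{0\}$ and for $\beta=1/\alpha>0$, Eq. (6) becomes

$$\sum_{j\in J}c_j\Pi(\beta x-g_j(x),\beta)=cx.\tag{7}$$

Thus (7) holds throughout $W_0$.

*Step 2: passage through a minimizer.* Fix $a\in Z$, and let $J_a$ consist of the agents in $J$ with minimizer $a$. Fix $y_0\ne0$ and substitute

$$x=a+\tau y,\qquad\beta=\tau\gamma,$$

with $(\tau,y,\gamma)$ in a small box $V$ centred at $(0,y_0,0)$.

For $j\in J_a$, the argument of $\Pi$ in (7) vanishes at $\tau=0$. It therefore equals $\tau\zeta_j$ with $\zeta_j$ analytic, and strong convexity gives

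$$\zeta_j(0,y_0,0)=(-\nabla^2f_j(a)y_0,\,0)\in\mathcal D.$$

For $j\notin J_a$, the argument at the centre is $(-g_j(a),0)\in\mathcal D$. Shrink $V$ so that these arguments and all the $\zeta_j$ stay in $\mathcal D$.

If $\tau\ne0$, then $(x,\beta)\in W$, and moving $\gamma$ to $0$ within $V$ shows that $(x,\beta)\in W_0$. So (7) holds for both signs of $\tau$. The terms with $j\notin J_a$ are analytic on all of $V$, and Lemma 2 shows that

$$H(x,\beta)=\sum_{j\in J_a}c_j\Omega(\beta x-g_j(x),\beta)$$

vanishes near $(a+\tau y_0,0)$ for small $\tau>0$. Hence $H=0$ on the component $W_a$ of its domain that contains $(\mathbb R^d\setminus\{a\})\times\{0\}$.

*Step 3: return through negative stepsizes.* Let $x\in Y_a$ and $\beta=-1/t$ with $t>0$. For $j\in J_a$, Eq. (5) gives

$$(\beta x-g_j(x),\beta)=\beta\,(x+tg_j(x),1)\in\mathcal D.$$

Thus $\{x\}\times(-\infty,0]\subset W_a$. Oddness of $\Omega$, and continuity at $t=0$, now give

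$$\sum_{j\in J_a}c_j\,\omega(x+tg_j(x))=0\qquad(x\in Y_a,\ t\ge0).\tag{8}$$

At $t=0$ we obtain $\sum_{j\in J_a}c_j=0$, since $\omega(x)\ne0$. This proves conclusion 2.

*Step 4: case (a).* Suppose that the first cluster contributes $\nu$ copies of a gradient $g$ to $J_a$. By conclusion 2, the second contributes $\nu$ gradients $\tilde g_1,\dots,\tilde g_\nu$. For $x\in Y_a$, the equation $H(x,0)=0$ reads

$$\nu\,\omega_0(g(x))=\sum_{i=1}^\nu\omega_0(\tilde g_i(x)).$$

Take the inner product with $g(x)$. The equality case of (4) gives $\tilde g_i(x)=\lambda_i(x)g(x)$ with $\lambda_i(x)>0$. By (8) and Lemma 3, all $\lambda_i(x)$ equal $1$ on a dense subset of $Y_a$. Hence $\tilde g_i=g$ on $Y_a$, and so on $\mathbb R^d$.

*Step 5: case (b).* Now $g_j(x)=A_j(x-a)$ with $A_j$ symmetric positive definite. Put $x=a+\sigma y$ in (8) and let $\sigma\to\infty$. Lemma 1 gives

$$\sum_{j\in J_a}c_j\,\omega_0((I+tA_j)y)=0\qquad(y\ne0,\ t\ge0).$$

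Let $J'$ consist of those $j\in J_a$ for which $A_j$ is not a multiple of $I$. The other terms are multiples of $\omega_0(y)$, so for some constant $c'$,

$$\sum_{j\in J'}c_j\,\omega_0((I+tA_j)y)=c'\omega_0(y).\tag{9}$$

Let $T$ be the set of $(y,t)\in\mathbb R^{d+1}$ at which $y$ and all $(I+tA_j)y$, $j\in J'$, are nonzero. Its complement is a finite union of affine subspaces of codimension at least two. So $T$ is connected, and (9) holds on $T$.

Fix a matrix $A$ occurring in $J'$ and an eigenpair $Ay_0=\lambda y_0$. Substitute $(y,t)=(y_0,-1/\lambda)+\tau v$, with $\tau$ near $0$ and $v$ near $(0,1)\in\mathbb R^d\times\mathbb R$. If $A_jy_0=\lambda y_0$, then $(I+tA_j)y=\tau w_j$, where $w_j$ is polynomial and equals $\lambda y_0\neq0$ at the centre. All other terms of (9) are analytic near the centre, and nearby points with $\tau\neq0$ lie in $T$.

Apply Lemma 2 to the maps $(\pm w_j,0)$ with coefficients $\pm c_j$. It shows that the terms with $A_jy_0=\lambda y_0$ sum to zero on an open set, hence on $T$. This is again an identity of the form (9). Repeating the argument along an eigenbasis of $A$ leaves only the terms with $A_j=A$. Therefore $\sum_{j:A_j=A}c_j=0$.

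All terms from $J'$ thus cancel in (8). The remaining ones have the form $\omega(x+\lambda_jt(x-a))$. Lemma 3, applied to $f(x)=\frac12\|x-a\|^2$, shows that each value of $\lambda_j$ occurs equally often in the two clusters. ∎

**Remark 2.** An agent whose minimizer lies outside $X$ is clipped, for every stepsize, near the minimizer of its cost over $X$. Moreover, $X$ cannot be a ball centred at its minimizer. So the map (2), known on $X$ for any interval of stepsizes, determines every agent whose minimizer is infeasible and unshared.

## 4. Identification from a single run

Finitely many messages cannot determine an arbitrary analytic function, so we now fix a model class.

**Assumption 3.** The costs of the observed cluster belong to a known family $f(\cdot,\theta)$, $\theta\in\Theta$, whose members satisfy Assumption 2. Here $\Theta\subset\mathbb R^q$ is a compact box, and $f$ is analytic on a neighbourhood of $\mathbb R^d\times\Theta$.

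A *candidate* is an element $\xi$ of the disjoint union $\Xi$ of $\Theta,\Theta^2,\dots,\Theta^N$. Its map (2) is denoted by $\Phi_\xi$. Put $r=Nq$.

An agent with minimizer $a$ is *regular* if $X$ is not a ball centred at $a$ and one of the following holds: the family is quadratic, or all agents of its cluster with minimizer $a$ have the same gradient.

### 4.1. A dimension argument

We write *definable* for globally subanalytic and use the following standard facts (van den Dries, 1998, Chapters 3–4; van den Dries & Miller, 1996).

- Semialgebraic sets and compact semianalytic sets are definable. So is every set obtained from definable sets by a first-order formula. Definable sets are Borel.
- A nonempty definable subset of $\mathbb R^e$ has a dimension in $\{0,\dots,e\}$. The dimension is $0$ exactly when the set is finite, and $e$ exactly when it has interior points. Sets of dimension less than $e$ are Lebesgue null. A finite union has the largest dimension of its parts.
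- In a definable family, the base points whose fibre has dimension $l$ form a definable set $B_l$. If $B_l\neq\emptyset$, the part of the family over $B_l$ has dimension $\dim B_l+l$.
- The finite fibres of a definable family have bounded cardinality.

Under Assumptions 1 and 3, the set $X$, the map $P_X$ and the map $(\xi,x,\alpha)\mapsto\Phi_\xi(x,\alpha)$ are definable. The next lemma is a form of the argument of Sontag (2002) that allows feedback.

**Lemma 4.** Let $E\subset\Xi\times\mathbb R^{e'}\times\mathbb R^e$ be definable, and suppose that every fibre $E_{\xi,\eta}\subset\mathbb R^e$ has empty interior. Let $(\eta_k,v_k)$ be a random sequence in which $v_k$ has a conditional density given $\eta_k$ and all earlier pairs. Then, almost surely, no $\xi$ satisfies $(\xi,\eta_k,v_k)\in E$ for more than $r$ indices $k$.

**Proof.** Fix $\eta$ and a nonempty definable set $C\subset\Xi$. The set

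$$\{(\xi,v):\xi\in C,\ (\xi,\eta,v)\in E\}$$

has dimension at most $\dim C+e-1$. Hence the points $v$ over which its fibre has dimension $\dim C$ form a null set.

Fix $k_0<\dots<k_r$. Put $C_0=\Xi$ and $C_{l+1}=\{\xi\in C_l:(\xi,\eta_{k_l},v_{k_l})\in E\}$. The set $C_l$ depends only on pairs before $k_l$. By conditioning, almost surely $C_{l+1}$ is empty or has smaller dimension than $C_l$. These events are measurable because fibre dimension is a definable condition. Since $\dim\Xi\le r$, the set $C_{r+1}$ is almost surely empty. There are only countably many choices of indices. ∎

### 4.2. Number of messages

Let $(x_k,\alpha_k)$ be the input and stepsize at the $k$th visit to the observed cluster. They may depend on earlier outputs.

**Theorem 2.** Let Assumptions 1–3 hold, and let $S$ be a set of agents of the observed cluster. There is an integer $M$, depending only on $X$, $N$ and the family, for which the conclusion below holds in each of two cases.

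- (i) The pair $(x_k,\alpha_k)$ has a conditional density given the earlier pairs. Set $K=r+1$.
- (ii) The stepsizes are prescribed and pairwise distinct, and $x_k$ has a conditional density given the earlier inputs. Set $K=r+M+1$.

Almost surely, whenever a candidate returns the observed outputs at $K$ visits at which all agents of $S$ are clipped, there is an injection from $S$ into its agents that preserves all minimizers and the gradients of all regular agents. If $S$ is the whole cluster, this injection is a bijection.

**Proof.** Let $E_\xi$ be the set of $(x,\alpha)$ at which all agents of $S$ are clipped and $\Phi_\xi=\Phi$.

Suppose that $E_\xi$ has interior points. It then contains a pure set, and conclusions 2 and 3 of Theorem 1 give the injection. If $S$ is the whole cluster, conclusion 2 leaves the candidate no further clipped agents. By conclusion 1, the gradients of its unclipped agents sum to zero identically. Strong convexity then shows that it has no unclipped agents.

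Let $\Xi'$ be the definable set of candidates for which $E_\xi$ has empty interior. It remains to show that, almost surely, no $\xi\in\Xi'$ has $(x_k,\alpha_k)\in E_\xi$ for $K$ indices. In case (i), this is Lemma 4 with $v_k=(x_k,\alpha_k)$ and constant $\eta_k$.

In case (ii), let $\Lambda_\xi$ be the set of $\alpha$ for which $\{x:(x,\alpha)\in E_\xi\}$ has interior points. For $\xi\in\Xi'$ this set is finite, since otherwise $\dim E_\xi=d+1$. The sets $\Lambda_\xi$ form a definable family, also when the true parameters and the finitely many choices of $S$ are allowed to vary. Its finite members therefore have at most $M$ elements, for some $M$ as in the statement.

The stepsizes are distinct, so at most $M$ visits have $\alpha_k\in\Lambda_\xi$. Apply Lemma 4, with $\eta_k=\alpha_k$ and $v_k=x_k$, to

$$\{(\xi,\alpha,x):\xi\in\Xi',\ \alpha\notin\Lambda_\xi,\ (x,\alpha)\in E_\xi\}.$$

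Almost surely, for every $\xi\in\Xi'$, at most $r$ other visits lie in $E_\xi$. ∎

**Remark 3.** For fixed $d$, the count in case (i) has the right order when all $N$ agents are real and $\theta$ is determined by $\nabla f(\cdot,\theta)$. Indeed, the outputs at $K$ given inputs define a continuous map from $\Theta^N$ to $\mathbb R^{Kd}$. If $Kd<r$, this map is not injective on any nonempty open subset of $\mathbb R^r$.

**Remark 4.** Uniqueness has a stable form. Fix $K$ visits as in Theorem 2 and a regular agent in $S$. Let $\delta(\xi)$ be the largest output error of a candidate at these visits. Let $\Delta(\xi)$ be the least uniform distance on $X$ between one of its gradients and that agent's gradient. Both functions are continuous and definable on the compact set $\Xi$, and $\delta(\xi)=0$ implies $\Delta(\xi)=0$. The Łojasiewicz inequality (Bierstone & Milman, 1988, Theorem 6.4) gives $\Delta\le C\delta^\gamma$ for some $C,\gamma>0$. These constants depend on the run and may be poor.

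### 4.3. Disclosure during convergence

We now show that the hypotheses of Theorem 2 are compatible with convergence to the solution $x^\star$ of (1).

**Proposition 1.** Let Assumptions 1 and 2 hold for all clusters. Visit the clusters cyclically, with stepsize $\alpha_k$ in cycle $k$, where $\alpha_k$ decreases strictly to $0$, $\sum_k\alpha_k=\infty$ and $\alpha_{k+1}/\alpha_k\to1$. Before each visit, the estimate may be moved within $X$ by at most $\varepsilon_k=o(\alpha_k)$.

1. The estimates converge to $x^\star$.
2. If $\nabla F(x^\star)\ne0$, some agent is clipped infinitely often.
3. If $x^\star\in\partial X$ and $\langle u(x^\star),\nabla f_i^j(x^\star)\rangle<0$ for all $i,j$, every agent is clipped at all sufficiently late visits to its cluster.

**Proof.** The first part follows the standard estimate of Nedić and Bertsekas (2001). Let $L$ bound all gradients on $X$. Convexity of the squared norm and nonexpansiveness of $P_X$ give, for each cluster,

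$$\|\Phi(x,\alpha)-x^\star\|^2\le\|x-x^\star\|^2-\frac{2\alpha}N\sum_j\langle g_j(x),x-x^\star\rangle+L^2\alpha^2.$$

The estimate moves by $O(\alpha_k)$ during cycle $k$, and the gradients are Lipschitz on $X$. Also $\langle\nabla F(x),x-x^\star\rangle\ge\mu\|x-x^\star\|^2$ on $X$ for some $\mu>0$. Hence the squared error $e_k$ at the start of cycle $k$ satisfies

$$e_{k+1}\le(1-2\mu\alpha_k/N)e_k+o(\alpha_k).$$

Since $\sum_k\alpha_k=\infty$, we obtain $e_k\to0$.

If clipping eventually stops, the displacement in cycle $k$ is $-\frac{\alpha_k}N(\nabla F(x^\star)+o(1))$. When $\nabla F(x^\star)\ne0$, this contradicts convergence.

For the third part, let $\rho$ be the signed distance to $\partial X$, positive inside. It is smooth near $\partial X$, and $\nabla\rho(x^\star)=-u(x^\star)$. There is thus $h>0$ such that every agent satisfies

$$\rho(x-\alpha\nabla f_i^j(x))\le\rho(x)-h\alpha\tag{10}$$

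for $x$ near $x^\star$ and small $\alpha$.

Number all visits by $l$. Let $\sigma_l$ be the stepsize and $\rho_l\geq0$ the value of $\rho$ at the input. We have $\rho(P_X[z])=\max\{\rho(z),0\}$, and the $N$ points averaged in (2) lie within $L\sigma_l$ of the input. Taylor's formula and (10) give

$$\rho_{l+1}\le\rho_l-\frac1N\min\{\rho_l,h\sigma_l\}+o(\sigma_l).$$

Because $\sum_l\sigma_l=\infty$, the inequality $\rho_l\le h\sigma_l/2$ holds infinitely often. When it holds for a large $l$, we get

$$\rho_{l+1}\le(1-1/N)h\sigma_l/2+o(\sigma_l)\le h\sigma_{l+1}/2.$$

It therefore holds from some point on, and (10) shows that all agents are then clipped. ∎

The condition in part 3 says that every agent would gain by crossing the boundary in the normal direction, as when all compete for a scarce resource. Proposition 1 and Theorem 2(ii) give the following.

**Corollary 1.** In the setting of Proposition 1(3), suppose that the observed cluster satisfies Assumption 3 and that its agents are regular. Let the preceding leader replace its outgoing estimate by a uniformly random point of $X$ within distance $\varepsilon_k>0$. Then the algorithm converges to $x^\star$, and almost surely finitely many messages determine, within the family, the number of real agents and all their costs. The numbers $\varepsilon_k$ may tend to zero arbitrarily fast.

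## 5. Examples

**Example 1 (bearings).** Let $X$ be the unit disc and $f_j(x)=\frac12\|x-a_j\|^2$, with private points $a_j$. If all agents are clipped, one message gives

$$N\Phi(x,\alpha)-(N-n)x=\sum_{j=1}^n\frac{a_j-y}{\|a_j-y\|},\qquad y=(1-1/\alpha)x.$$

The right side is the sum of the bearings of the private points from $y$. Take $n=N=2$, $x=0$ and $\alpha=\frac12$. The pairs $(3,\pm4)$ and $(3,\pm\frac94)$ have the same total gradient, yet their outputs are $(\frac35,0)$ and $(\frac45,0)$. In general, for nonzero points in a known box, Theorem 2(i) identifies all of them from $2N+1$ fully clipped visits.

**Example 2 (flat boundary).** Suppose that $X$ coincides with a half-space $G$ near a boundary point, and let $w$ be parallel to $\partial G$. Then $P_G[z+w]=P_G[z]+w$. Adding $\langle w,x\rangle$ to one cost and subtracting it from another leaves (2) unchanged for nearby inputs and small stepsizes. So Theorem 1 fails for every polytope, and also for some bodies with $C^\infty$ boundary.

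**Example 3 (centred ball).** Let $X$ be the unit ball and $f(x)=\frac\lambda2\|x\|^2$. Whenever $(\alpha\lambda-1)\|x\|>1$, the agent is clipped and returns $-x/\|x\|$, which does not depend on $\lambda$. The exception in conclusion 3 of Theorem 1 is therefore necessary.

**Example 4 (reversed order).** Suppose that the agents average their unprojected steps and the leader projects once. The output is

$$P_X\Big[x-\frac\alpha N\sum_jg_j(x)\Big],$$

which is the incremental method of Nedić and Bertsekas (2001) applied to the cluster costs. The proof of Proposition 1(1) still applies, and the messages between clusters now depend only on the sum of the gradients in each cluster.

## 6. Conclusion

For analytic strongly convex costs on an analytic, positively curved constraint set in dimension at least two, averaging does not hide the agents whose projections are active. The cluster map determines their minimizers and, for regular agents, their costs. Within a compact analytic family, finitely many exact messages of a randomly perturbed run suffice. Projecting after averaging removes this disclosure. We have not settled the case of distinct nonquadratic costs with a common minimizer, or that of runs without random perturbations.
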